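# PolyFuse: Optimal Factor Estimation by Polynomial Fusion of Signal-Plus-Noise Matrices with Dependent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several symmetric matrices share a rank-one signal. Nayar and Nadakuditi found their best linear combination when the noise matrices are independent. We allow dependent, non-Gaussian noise and optimize over all estimators. For every joint limiting law of the noise, we prove that eigenvectors of noncommutative polynomials in the data come arbitrarily close to the minimax overlap. Our algorithm, PolyFuse, finds such polynomials without knowing the law. For multi-matrix ensembles we obtain a closed-form bound on every estimator. The bound gives the sharp recovery threshold when the potential is uniformly convex, and the exact Bayes-optimal overlap when one informative view has independent Gaussian noise. Linear fusion can have overlap zero when the optimum is arbitrarily close to one.**

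## I. Introduction

Sensors that observe the same target often see the same clutter and interference. Their errors are then dependent, and the dependence need not be linear. A fusion rule should use each view both as evidence about the target and as evidence about the noise in the other views.

We study this question for spectral estimation. We observe $q$ real symmetric $N\times N$ matrices

$$Y_i=X_i+\theta_i uu^T,\qquad i=1,\dots,q, \tag{1}$$

and estimate the unit vector $u$ by a unit vector $\hat u$. Accuracy is measured by the *overlap* $\langle\hat u,u\rangle^2$.

Nayar and Nadakuditi [1] take $\hat u$ to be an extreme eigenvector of $\sum w_iY_i$. For independent Wigner noise, their Theorem 1 shows that the best weights are proportional to $\theta$, with limiting overlap $(1-\|\theta\|^{-2})_+$. Using [2], they extend the analysis to independent invariant noise. Their algorithm OptFuse applies when every view has an outlying eigenvalue.

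Later work treats optimal weights for rectangular data [3] and optimal spectral methods for correlated spikes in independent Gaussian noise [4], [5]. For a single matrix with invariant noise, Barbier et al. [6], [7] derived a nonlinear preprocessing by methods of statistical physics. Dudeja, Liu and Ma [8] proved a related algorithm optimal within a class of iterative methods. These papers also allow entrywise priors, which we do not consider. Outliers of polynomials in independent spiked matrices are located in [9]. We know of no earlier optimality theorem for views with general dependent, non-Gaussian noise.

Our main contribution is to remove both the independence assumption and the restriction to linear rules. Theorem 1 replaces the weights of [1] by an explicit polynomial $\phi$, and their overlap formula by $1-\tau(\phi^{-1})$, where $\tau$ is the limiting trace of the noise. For $q=1$, $1-\phi$ is the preprocessing function of [7]. Theorem 2 identifies the minimax overlap without any density or regularity assumption. Theorem 3 makes both results data-driven.

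Several tools are borrowed. Difference quotients and conjugate variables are due to Voiculescu [10], and (8) below is a form of an identity of Dabrowski [11]. The construction of the vector $z$ in Theorem 2 follows the idea of Glimm's lemma [12]. Algorithm 2 is a noncommutative form of score matching [13].

Section II sets up the model. Section III treats multi-matrix ensembles in closed form. Section IV treats general noise and presents PolyFuse. Section V gives examples and answers the concavity question of [1]. Section VI concludes.

## II. Model for dependent noise matrices

Let $\mathcal P$ be the real polynomials in noncommuting variables $x_1,\dots,x_q$. Let $p^*$ be $p$ with its words reversed, and call $p$ symmetric if $p=p^*$. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

A sequence $(X,u)$, indexed by $N$, is *admissible with law* $\tau$ if for every $p\in\mathcal P$:

- **(A1)** $\operatorname{tr}p(X)\to\tau(p)$;
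- **(A2)** $\|p(X)\|\to\|p(x)\|<\infty$;
- **(A3)** $u^Tp(X)u\to\tau(p)$.

Here $p(x)$ is left multiplication by $p$ on the real Hilbert space $H$ obtained from $\mathcal P$ with $\langle f,g\rangle=\tau(f^*g)$. We write $\|\cdot\|_2$ for its norm. The isometry $f\mapsto f^*$ exchanges left and right multiplication, and $\tau$ is faithful on the von Neumann algebra generated by $x$. For random sequences all limits are in probability. The deterministic arguments below apply along almost surely convergent subsequences.

Condition (A2) says that the noise has no outliers of its own. Conditions (A1)–(A2) hold for independent GOE matrices [14] and for Wigner matrices with finite fourth moments [15]. They are preserved by polynomials and continuous functions. Thus they cover independent invariant matrices whose spectra converge to intervals, and all polynomial mixtures of these. Condition (A3) then holds if $u$ is uniform on the sphere and independent of $X$.

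Let $P$ be the projection onto the vector $1\in H$, and put $y_i=x_i+\theta_iP$. Define

$$\partial(x_{i_1}\cdots x_{i_n})=\sum_k\theta_{i_k}\,x_{i_1}\cdots x_{i_{k-1}}\otimes x_{i_{k+1}}\cdots x_{i_n},$$

extend linearly, and write $\partial p=\sum p'\otimes p''$. Set

$$Dp=\sum p'\,\tau(p''),\qquad B=I-D.$$

Since $D$ lowers the degree, $B$ is invertible on $\mathcal P$. Telescoping gives

$$p(y)-p(x)=\sum p'(y)Pp''(x)=\sum p'(x)Pp''(y). \tag{2}$$

This difference has finite rank. Applying it to $1$ shows that

$$p=(Bp)(y)1\quad\text{in }H. \tag{3}$$

**Lemma 1.** *Let $(X,u)$ be admissible, $p$ symmetric and $F$ continuous. Then*

$$u^TF(p(Y))u\to\langle1,F(p(y))1\rangle.$$

*This needs only (A3) and bounded norms. If $F$ vanishes near the spectrum of $p(x)$, then also $\operatorname{Tr}F(p(Y))\to\operatorname{Tr}F(p(y))$.*

*Proof.* Fix a free ultrafilter. Let $\mathcal H$ be the corresponding ultraproduct of the spaces $\mathbb R^N$, that is, bounded sequences of vectors with the limiting inner product. By (A3), the map $g\mapsto g(X)u$ identifies $H$ with a subspace of $\mathcal H$ that reduces $X$. Hence

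$$\mathcal H=H\oplus H^\perp,\qquad u=1,\qquad Y=y\oplus X|_{H^\perp}. \tag{4}$$

Continuous functional calculus commutes with ultraproducts, which gives the first limit.

By (A2), the spectrum of $p(X)$ on $\mathcal H$ is that of $p(x)$. If $F$ vanishes near this spectrum, then $F(p(Y))=F(p(y))\oplus0$, which has finite rank by (2). Apply this also to a cutoff equal to $1$ on the support of $F$. It shows that the ranks of the matrices $F(p(Y))$ are bounded along the ultrafilter, so their traces converge. The ultrafilter was arbitrary. □

A *state* is a linear functional $\omega$ on $\mathcal P$ with $\omega(1)=1$, $\omega(p^*)=\omega(p)$ and $|\omega(p)|\le\|p(x)\|$. Put $\omega_a(p)=\tau(apa^*)=\langle a,ap\rangle$.

**Lemma 2.** *Every state is a pointwise limit of states $\omega_a$ with $a\in\mathcal P$ and $\|a\|_2=1$.*

*Proof.* The closure of these states is convex, because the square root of a convex combination of elements $a^*a$ is a norm limit of polynomials. If a state $\omega$ lay outside it, separation would give a symmetric $p$ with $\omega(p)>\sup_a\omega_a(p)=\max\operatorname{spec}p(x)$. Adding a large constant to $p$ contradicts $|\omega(p)|\le\|p(x)\|$. □

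## III. Closed form for multi-matrix ensembles

In this section $X$ has joint density proportional to

$$\exp\left(-\tfrac N2\operatorname{Tr}V(X)\right),\qquad V=V^*\in\mathcal P. \tag{5}$$

We assume (A1), (A2) and $\sup_N\mathbb E\|X_i\|^k<\infty$ for all $i,k$. The vector $u$ is uniform and independent of $X$. Define

$$\xi=\sum V''V',\qquad \phi=1-\xi+D\xi,\qquad m=1-\tau(\phi^{-1}). \tag{6}$$

Here $\tau(\phi^{-1})=\lim_{\gamma\downarrow0}\tau((\phi+\gamma)^{-1})$. Lemma 3 shows that this is well defined and that $0\le m\le1$.

The derivative of $\operatorname{Tr}V$ in the direction $\theta S=(\theta_1S,\dots,\theta_qS)$ is $\operatorname{Tr}\xi(X)S$. The tensor $\partial\xi$ sums over the two arcs between pairs of letters in each cyclic word of $V$, so it is unchanged when its factors are exchanged. Since $\xi=\xi^*$, it follows that $\phi=\phi^*$.

For the sharper conclusions we use either of two conditions.

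- **(H1)** There is $c>0$ such that $\frac{d^2}{ds^2}\operatorname{Tr}V(X+s\theta S)\ge c\operatorname{Tr}S^2$ for all $N$ and all symmetric $X_i,S$.
- **(H2)** $V=V_0(x_1,\dots,x_{q-1})+x_q^2/2$ and $\theta_q\ne0$.

The first is convexity along the signal direction only. The second says that one view, however weak, has independent GOE noise. It asks for no convexity of $V_0$.

**Theorem 1.** *In the model (1), (5), the following hold.*

*(a) Every data-dependent orthogonal projection $\Pi$ of rank at most $r_N=o(N)$ satisfies $\limsup\mathbb E\|\Pi u\|^2\le m$. In particular, every estimator satisfies*

$$\limsup\mathbb E\langle\hat u,u\rangle^2\le m.$$

*If $\delta_N\to0$ slowly enough, the spectral projection of $\phi(Y)$ on $[-\delta_N,\delta_N]$ has rank $o(N)$ and satisfies $\|\Pi u\|^2\to m$.*

*(b) Suppose $m>0$ and that (H1) or (H2) holds. There is an integer $r\ge1$ such that, for each small fixed $\delta>0$, the matrix $\phi(Y)$ has exactly $r$ eigenvalues in $[-\delta,\delta]$ with probability tending to one. Their spectral projection $\Pi_N$ satisfies $\|\Pi_Nu\|^2\to m$.*

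*(c) Suppose $m>0$ and that (H2) holds. The top eigenvector of the compression of $\theta_qY_q$ to the range of $\Pi_N$ has overlap tending to $m$.*

We first identify $m$ inside $H$.

**Lemma 3.** *The map $B$ extends to a bounded operator on $H$, and $\ker B$ reduces $y$. The operator $\phi(x)$ is nonnegative and injective. The projections of $1$ onto $\ker B$ and onto $\ker\phi(y)$ are the same vector $\eta$, and $\|\eta\|_2^2=m$.*

*Proof.* Integrate $\operatorname{Tr}(Sp(X))$ by parts in the direction $\theta S$, and sum over an orthonormal basis of symmetric matrices $S$. With all polynomials evaluated at $X$, this gives

$$\mathbb E\operatorname{tr}(\xi p)=\sum\mathbb E\left[\operatorname{tr}p'\operatorname{tr}p''+N^{-1}\operatorname{tr}(p'^{\,T}p'')\right].$$

Hence

$$\tau(\xi p)=\tau(Dp). \tag{7}$$

Put $Cg=g-g\xi+Dg$. Taking $p=g^*f$ in (7) gives $\langle Cg,f\rangle=\langle g,Bf\rangle$, and in particular $\tau(Cg)=\tau(g)$.

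Let $y_i$ act on $\mathcal P$ by $g\mapsto x_ig+\theta_i\tau(g)$. From $D(x_ig)=x_iDg+\theta_i\tau(g)$ we get $By_i=x_iB$ and $Cx_i=y_iC$. Thus $BC$ commutes with left multiplication. Since $BC1=\phi$,

$$BCg=g\phi,\qquad\|Cg\|_2^2=\omega_g(\phi). \tag{8}$$

So $\phi(x)\ge0$, and $C$ and $B=C^*$ are bounded on $H$. The relation $By_i=x_iB$ shows that $\ker B$ reduces $y$.

The projection onto $\ker B$ is the strong limit of $I-B^*(\gamma+BB^*)^{-1}B$ as $\gamma\downarrow0$. Since $B1=1$, (8) gives $\|\eta\|_2^2=1-\tau(\phi^{-1})$. In particular $\tau(\phi^{-1})\le1$, so $\phi(x)$ is injective by faithfulness.

Now $B\phi(y)=\phi(x)B$ gives $\ker\phi(y)\subset\ker B$. By (3), $\phi(y)1=1-\xi=C1$, which is orthogonal to $\ker B$. Therefore $\phi(y)\eta=0$, and the two projections of $1$ agree. □

*Proof of Theorem 1(a).* Given $Y$, the density of $u$ on the sphere is proportional to $\exp(-\frac N2\operatorname{Tr}V(Y-\theta uu^T))$. Its logarithmic gradient in $\mathbb R^N$ is $N\xi(X)u$.

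For a matrix $A=A(Y)$, the tangent field $Au-(u^TAu)u$ has spherical divergence $\operatorname{Tr}A-Nu^TAu$. Integration by parts on the sphere yields

$$\mathbb E\,(u-\xi(X)u)^TAu=\mathbb E\operatorname{tr}A-\mathbb E\,(u^TAu)(u^T\xi(X)u). \tag{9}$$

Fix $g\in\mathcal P$ and take $A=g(Y)^T\Pi g(Y)\phi(Y)$. This matrix has rank $o(N)$, and its norm has bounded moments. Also $u^T\xi(X)u\to\tau(\xi)=0$ by (7). So the right side of (9) tends to zero.

In $H$ we have $Cg=g(y)(1-\xi)=g(y)\phi(y)1$. By (4), the left side of (9) therefore equals $\mathbb E\|\Pi\,(Cg)(X)u\|^2+o(1)$. Thus $\Pi\,(Cg)(X)u\to0$ in mean square, and

$$\limsup\mathbb E\|\Pi u\|^2\le\|1-Cg\|_2^2.$$

The range of $C$ is dense in $(\ker B)^\perp$, so the infimum over $g$ is $m$.

For attainment, Lemmas 1 and 3 show that the spectral measure of $\phi(Y)$ at $u$ converges to a law with mass $m$ at zero. The empirical spectral measure converges to that of $\phi(x)$, which has no mass at zero. Now let $\delta_N$ decrease slowly. □

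Part (b) amounts to the invertibility of $\phi(x)$. The next lemma shows what convexity forces if invertibility fails. Write $D_fg=\sum g'\tau(g''f)$. The product rule reads

$$B(gf)=gBf-D_fg, \tag{10}$$

so $D_f$ is bounded on $H$ for each $f\in\mathcal P$.

**Lemma 4.** *Assume (H1), and let $\omega$ be a state with $\omega(\phi)=0$. For every $f\in\mathcal P$, with $e=Bf$,*

$$c\|f\|_2^2\le\omega(e^*e)-2\omega(D_fe^*)=2\omega(B(e^*f))-\omega(e^*e). \tag{11}$$

*Proof.* Put $\tilde Bh=(Bh^*)^*=h-\sum\tau(h')h''$. Since $(\partial\otimes I)\partial=(I\otimes\partial)\partial$, the map $\tilde B$ commutes with $B$ and with every $D_f$.

For $h,a\in\mathcal P$ we have $D_h(x_ia)=x_iD_ha+\theta_i\tau(ah)$ and $\tau((Ca)h)=\tau(a\tilde Bh)$. It follows that $D_hC-D_{\tilde Bh}$ commutes with left multiplication. Its value at $1$ is $-D_h\xi$. Together with (10), this gives

$$B(a\tilde Bh)=a\,B\tilde Bh-a\,D_h\xi-D_hCa.$$

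Take the inner product with $a$:

$$\langle Ca,a\tilde Bh\rangle=\omega_a(B\tilde Bh)-\omega_a(D_h\xi)-\langle a,D_hCa\rangle.$$

By Lemma 2, let $\omega_a\to\omega$ with $\|a\|_2=1$. Then $\|Ca\|_2\to0$ by (8), and so

$$\omega(D_h\xi)=\omega(\tilde BBh). \tag{12}$$

Choose $h=f^*f$. By (10),

$$\tilde BB(f^*f)=(B(e^*f))^*-D_fe^*,\qquad B(e^*f)=e^*e-D_fe^*.$$

So the right side of (12) equals both expressions on the right of (11). The left side of (12) is $(\omega\otimes\omega_f)(\partial\xi)$.

To bound it, take independent uniform unit vectors $h_1,h_2$. Put $v=a(X)^Th_1$, $w=f(X)^Th_2$ and $S=vw^T+wv^T$. Then $\operatorname{Tr}S^2\to2\|a\|_2^2\|f\|_2^2$. The second derivative in (H1) is

$$\sum\operatorname{Tr}\big(\xi'(X)S\xi''(X)S\big)\to2(\omega_a\otimes\omega_f)(\partial\xi),$$

because mixed forms $v^Tp(X)w$ tend to zero and $\partial\xi$ is symmetric in its factors. Letting $\omega_a\to\omega$ gives the lower bound $c\|f\|_2^2$. □

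*Proof of Theorem 1(b), (c).* If $\phi(x)$ is invertible, then (2) and Lemma 3 make zero an isolated eigenvalue of $\phi(y)$ of finite multiplicity $r\ge1$. Lemma 1 then gives (b). We prove invertibility under each condition.

**Under (H1).** Suppose $\phi(x)$ is not invertible. A limit of states $\omega_a$ then gives a state with $\omega(\phi)=0$. There are two cases.

*Case 1: $\|p(y)\|>\|p(x)\|$ for some $p$.* Replace $p$ by a multiple of $p^*p$, so that $p(y)\ge0$ and $\|p(x)\|<s<1=\|p(y)\|$ for some $s$. By (2), $1$ is an eigenvalue of $p(y)$. Let $Q$ be its projection. By (3), there is $a\in\mathcal P$ with $Qa(y)1\ne0$.

Take $e_n=p^na$ and $f_n=B^{-1}e_n$. Then $f_n=p(y)^na(y)1\to Qa(y)1$ in $H$, so the left side of (11) has a positive limit. On the right, $\omega(e_n^*e_n)=O(s^{2n})$. The Leibniz rule writes $\partial e_n^*$ as a sum of $O(n)$ tensors whose factors, evaluated at $x$, have product of norms $O(s^n)$. Thus $\omega(D_{f_n}e_n^*)=O(ns^n)$. This contradicts (11).

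*Case 2: $\|p(y)\|\le\|p(x)\|$ for all $p$.* Now we may use the state $\omega(p)=\langle\eta,p(y)\eta\rangle/m$, which vanishes on $\phi$. By (3), and since $\ker B$ reduces $y$, it satisfies $\omega(Bg)=\langle\eta,g\rangle/m$.

Write $e_n=(1-\phi/\|\phi(x)\|)^n=1-g_n\phi$ and put $f_n=1-Cg_n$. Then $Bf_n=e_n$ by (8), and $\|f_n\|_2\ge\sqrt m$. Inequality (11) gives $cm\|f_n\|_2^2\le2\langle e_n(x)\eta,f_n\rangle$, and hence

$$c\,m^{3/2}\le2\|e_n(x)\eta\|_2.$$

The right side tends to zero because $\phi(x)$ is nonnegative and injective. This is again a contradiction.

**Under (H2).** Put $t=\theta_q$. Let $\phi_0$ and $H_0$ be the polynomial and Hilbert space of the first $q-1$ views. Then $\phi=\phi_0+t^2-tx_q$, where $x_q$ is a semicircular variable free from the others.

The equation for convolution with a semicircle [16] says that $g(z)=\tau((\phi+z)^{-1})$ satisfies

$$g(z)=\tau\big((\phi_0+z+t^2(1-g(z)))^{-1}\big),\qquad\operatorname{Im}z>0.$$

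It extends by continuity to $z>0$, where $g\le1$. Letting $z\downarrow0$ gives $m=\Psi(t^2m)$, with $\Psi(s)=1-\tau((\phi_0+s)^{-1})$. The function $\Psi$ is strictly concave, and $\Psi(0+)\ge0$ by Lemma 3. Therefore $t^2\Psi'(t^2m)<1$. For $G=(\phi_0(x)+t^2m)^{-1}$, these facts read

$$\tau(G)=1-m,\qquad t^2\tau(G^2)<1.$$

Use the Fock representation $H=\bigoplus_{n\ge1}H_0^{\otimes n}$ [17]. The first $q-1$ variables act on the first tensor factor, and $x_q=\ell+\ell^*$ with $\ell\zeta=1\otimes\zeta$. Thus $\ell^*H_0=0$, and $\ell^*b\ell=\tau(b)I$ for $b$ generated by those variables. Consequently

$$\phi(x)=(I-t\ell^*G)\,G^{-1}(I-tG\ell),\qquad\|tG\ell\|^2=t^2\tau(G^2)<1.$$

So $\phi(x)$ is invertible, which completes (b).

For (c), let $\phi(y)\zeta=0$. By (2), $h=\phi(x)\zeta$ lies in $H_0$. The factorization gives $\zeta=Gh+tG\ell\zeta$, so $\ell^*\zeta=t(1-m)\zeta$. Hence the compression of $ty_q$ to $\ker\phi(y)$ is

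$$2t^2(1-m)I+t^2\eta\eta^T.$$

Its top eigenvalue is simple, with eigenvector $\eta/\sqrt m$. Decomposition (4) transfers this to the matrices. □

**Corollary 1.** *Under (H1) or (H2), an estimator with positive limiting mean overlap exists if and only if $\tau(\phi^{-1})<1$. In that case the Bayes-optimal overlap lies asymptotically in $[m/r,m]$. It converges to $m$ if $r=1$ or (H2) holds.*

*Proof.* A uniform unit vector in the range of $\Pi_N$ has mean overlap tending to $m/r$. The rest is Theorem 1. □

## IV. PolyFuse: A data-driven algorithm for general noise

We now drop the density (5). Fix $\theta$ and any law $\tau$ that has an admissible sequence.

Call a symmetric $p$ *separating* if $\|p(x)\|<1$, $1\notin\operatorname{spec}p(y)$, and the spectral projection $\Pi_p$ of $p(y)$ on $(1,\infty)$ is nonzero. Define

$$m(p)=\frac{\|\Pi_p1\|_2^2}{\operatorname{rank}\Pi_p},\qquad m_*=\sup_{p\text{ separating}}m(p), \tag{13}$$

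with $\sup\emptyset=0$. Let $\hat u_p$ be a uniform unit vector in the span of the eigenvectors of $p(Y)$ with eigenvalue above $1$. When $\Pi_p$ has rank one, this is the top eigenvector. Restricting (13) to degree one gives the optimization over outliers in [1].

**Theorem 2.** *The minimax overlap over admissible sequences with law $\tau$ is $m_*$. More precisely:*

*(a) On every admissible sequence, $\mathbb E\langle\hat u_p,u\rangle^2\to m(p)$ for each separating $p$.*

*(b) For every sequence of randomized estimators, which may know $\theta$ and $\tau$, there is an admissible sequence on which $\limsup\mathbb E\langle\hat u,u\rangle^2\le m_*$.*

*(c) If $m_*=0$, there is an admissible sequence with orthogonally invariant noise and independent uniform $u$ on which every estimator has overlap tending to zero.*

*Proof.* Part (a) follows from Lemma 1.

For (b), fix a deterministic admissible $(X,u)$ with data $Y$. Put $M_N=\mathbb E\,\hat u\hat u^T$, where the expectation is over the estimator's randomness. In the ultraproduct (4), these matrices define an operator $M\ge0$ with $\operatorname{Tr}M\le1$. We construct another signal $v$ that explains the same data and that the estimator fits poorly.

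*Step 1: the outlier space.* Let $\mathcal J$ consist of the norm limits of sequences $p_n(y)$ with $\|p_n(x)\|\to0$. It is a closed $*$-ideal in the norm-closed algebra generated by $y$. By (2), its elements are compact. The space $H_o=\overline{\operatorname{span}}\,\mathcal JH$ reduces $y$.

If a continuous $F$ vanishes on $[0,\|p(x)\|^2]$, then $F((p^*p)(y))\in\mathcal J$. Since $\mathcal J$ annihilates $H\ominus H_o$,

$$\|p(y)|_{H\ominus H_o}\|\le\|p(x)\|. \tag{14}$$

For a nonzero projection $Q\in\mathcal J$, choose symmetric $p_n$ with $p_n(x)\to0$ and $p_n(y)\to2Q$. These are eventually separating, and $\Pi_{p_n}\to Q$. Hence

$$\|Q1\|_2^2\le m_*\operatorname{rank}Q. \tag{15}$$

*Step 2: rotating the outlier component.* Let $\eta_o$ be the projection of $1$ onto $H_o$. Let $\Gamma$ be the group of orthogonal operators on $H_o$ that commute with $y$. This group includes the unknown relative signs of distinct outliers, an obstacle noted in [18].

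Let $\rho$ be the element of least Hilbert–Schmidt norm in the closed convex hull of $\{(g\eta_o)(g\eta_o)^T:g\in\Gamma\}$. By uniqueness, $\rho$ commutes with $\Gamma$.

On $H_o$, the commutants of $y$ and of $\mathcal J$ coincide. This commutant is generated by $\Gamma$: use spectral reflections for its symmetric elements and exponentials for its skew elements. By the bicommutant theorem, $\rho$ lies in the ultraweak closure of $\mathcal J$. As $\rho$ is compact, and the dual of the compact operators is the trace class, Hahn–Banach gives $\rho\in\mathcal J$.

If $\rho\ne0$, its top spectral projection $Q$ lies in $\mathcal J$ and commutes with $\Gamma$. Therefore

$$\|\rho\|\operatorname{rank}Q=\operatorname{Tr}(Q\rho)=\|Q1\|_2^2.$$

By (15), $\|\rho\|\le m_*$, and so $\operatorname{Tr}(M\rho)\le m_*$. The same bound is trivial if $\rho=0$. For any $\varepsilon>0$, some $g\in\Gamma$ thus satisfies

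$$\langle g\eta_o,Mg\eta_o\rangle\le m_*+\varepsilon. \tag{16}$$

*Step 3: replacing the other component.* By (14), the functional $\omega(p)=\langle1-\eta_o,p(y)(1-\eta_o)\rangle$ is a nonnegative multiple of a state. By Lemma 2 it is a limit of functionals $\omega_{a_n}$.

For fixed $n$ and a uniform unit vector $h$, the vector $z=a_n(X)^Th$ satisfies, in probability,

$$z^Tp(X)z\to\omega_{a_n}(p),\qquad z^Tp(X)u\to0,\qquad z^TM_Nz\to0.$$

The last limit uses $\operatorname{Tr}M_N=1$. A diagonal choice of $n$ and of realizations gives $z\in H^\perp$ with $Mz=0$ and $\langle z,p(Y)z\rangle=\omega(p)$ for all $p$.

*Step 4: the new pair is admissible.* Put $v=g\eta_o+z$. This is a unit vector, and $\langle v,Mv\rangle\le m_*+\varepsilon$ by (16).

Define $U:H\to\mathcal H$ to equal $g$ on $H_o$ and to send $p(y)(1-\eta_o)$ to $p(Y)z$. By (3) and Step 3, $U$ is an isometry defined on all of $H$. It satisfies $Uy_i=Y_iU$ and $U1=v$.

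Let $X'=Y-\theta vv^T$. On the range of $U$, the pair $(X',v)$ is a copy of $(x,1)$. The complement of that range is orthogonal to $H_o$, and there $X'=Y$. By (4) and (14), $p(X')$ has norm at most $\|p(x)\|$ on the complement. So (A2) and (A3) hold along the ultrafilter. Condition (A1) survives finite-rank changes.

Finally, enumerate the polynomials with rational coefficients. For a unit $v\in\mathbb R^N$, let $\epsilon_j(v)$ be the total error in (A1)–(A3) for the $j$th polynomial and the pair $(Y-\theta vv^T,v)$. We have shown that

$$\min_v\Big[\sum_j2^{-j}\min\{1,\epsilon_j(v)\}+(v^TM_Nv-m_*)_+\Big]$$

tends to zero along every free ultrafilter, hence as $N\to\infty$. The minimizers prove (b).

For (c), suppose first that $\mathcal J\ne0$. By (3), some $T\in\mathcal J$ has $T1\ne0$. Applying (15) to a spectral projection of $T^*T$ gives $m_*>0$. So $m_*=0$ forces $H_o=0$, and (4) and (14) show that $Y$ itself satisfies (A1) and (A2).

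We may therefore add independent uniform spikes repeatedly. Conjugate the initial noise by a Haar matrix, take $X+\theta\sum_{j<n}h_jh_j^T$ as the new noise, and take $u=h_n$. This is admissible if $n\to\infty$ slowly. The $h_j$ are exchangeable given the data, so

$$\mathbb E\langle\hat u,u\rangle^2\le\frac1n\mathbb E\Big\|\sum_{j\le n}h_jh_j^T\Big\|\le\Big(\frac1n+\frac1N\Big)^{1/2}\to0.\qquad\square$$

The value $m(p)$ can be estimated without knowing $\tau$, by planting a known spike in the data. Let $p_1,p_2,\dots$ list the symmetric polynomials with rational coefficients, and put $F(t)=\min\{1,(t-1)_+\}$.

> **Algorithm 1: PolyFuse for general noise**
>
> **Require:** $Y$, $\theta$ and an integer $K$.
> 1. Draw a uniform unit vector $h$ and set $Y_i^+=Y_i+\theta_ihh^T$.
> 2. For $k\le K$, compute $s_k=h^TF(p_k(Y^+))h\,/\max\{1,\operatorname{Tr}F(p_k(Y))\}$.
> 3. Choose $k$ maximizing $s_k$.
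>
> **return** an eigenvector of $p_k(Y)$, chosen with probability proportional to $F$ of its eigenvalue (arbitrarily if all weights vanish).

For the ensembles of Section III, one linear system replaces the search.

> **Algorithm 2: PolyFuse for multi-matrix ensembles**
>
> **Require:** $Y$, $\theta$ and $d\ge\deg V-1$.
> 1. Find $\hat\xi$ of degree at most $d$ with $\operatorname{tr}(\hat\xi w)(Y)=\sum\operatorname{tr}w'(Y)\operatorname{tr}w''(Y)$ for all words $w$ of length at most $d$.
> 2. Let $\hat\phi$ be the symmetric part of $1-\hat\xi+\sum\hat\xi'\operatorname{tr}\hat\xi''(Y)$.
>
> **return** $\hat\phi(Y)$.

**Theorem 3.** *On every admissible sequence, Algorithm 1 satisfies*

$$\liminf_{K\to\infty}\liminf_{N\to\infty}\mathbb E\langle\hat u,u\rangle^2\ge m_*.$$

*In the model (5), Algorithm 2 satisfies $\|\hat\phi(Y)-\phi(Y)\|\to0$, so Theorem 1(b), (c) hold with $\hat\phi$ in place of $\phi$. Both statements remain true with a consistent estimate of $\theta$.*

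*Proof.* The pair $(Y,h)$ has bounded norms and satisfies (A3). By Lemma 1, the numerator of $s_k$ differs from $u^TF(p_k(Y))u$ by $o(1)$. Hence the conditional mean overlap of the output is at least $\max_{k\le K}s_k-o(1)$.

If $p$ is separating and $L$ is large, then $F(1+L(p(y)-1))=\Pi_p$. For a rational polynomial $p_k$ near $1+L(p-1)$, Lemma 1 shows that $s_k$ converges to a number arbitrarily close to $m(p)$. This proves the first claim.

The linear system of Algorithm 2 converges to (7), so it suffices to show that the words are linearly independent in $H$. This is known [19] and also follows from Lemma 3. Let $D^{(i)}$ be the operator $D$ for the $i$th coordinate vector $\theta$. If $p$ has degree $n$ and vanishes in $H$, then $D^{(i_1)}\cdots D^{(i_n)}p$ vanishes too. But this constant is the coefficient of $x_{i_1}\cdots x_{i_n}$ in $p$. Thus $\hat\phi\to\phi$ coefficientwise.

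An $o(1)$ error in $\theta$ changes each $s_k$ and each coefficient of $\hat\phi$ by $o(1)$. □

A consistent estimate of $\theta$ is available as soon as one linear combination $Y(w)=\sum w_iY_i$ has an extreme outlier, whereas OptFuse requires one in every view. Choose a unit $w$ maximizing the gap $\lambda_1-\lambda_2$ of $Y(w)$. The gap stays bounded below on a ball around $w$. On that ball, the secular equation [2] and interlacing give the estimate used in [1]:

$$\langle w,\theta\rangle=\Big(\frac1N\sum_{j\ge2}\frac1{\lambda_1-\lambda_j}\Big)^{-1}+o(1).$$

Varying one coordinate of $w$ at a time recovers $\theta$.

## V. Examples

Let $W_1,W_2,W_3$ be independent GOE matrices, and let $u$ be uniform and independent of them.

**Gaussian noise.** For $V=\frac12\sum x_i^2$ we get $\phi=1+\|\theta\|^2-\sum\theta_ix_i$ and $m=(1-\|\theta\|^{-2})_+$. These are the weights and the overlap of [1]. Bayes optimality in this case is well known; see [20].

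**Linear fusion can fail completely.** Take $X_1=W_1$, $X_2=W_2+tW_1^2$ and $\theta=(0,t)$ with $t>1$. Then $V=\frac12x_1^2+\frac12(x_2-tx_1^2)^2$ satisfies (H1), and

$$\phi=1+t^2-t(x_2-tx_1^2),\qquad r=1,\qquad m=1-t^{-2}.$$

A linear rule that uses the signal has the form $Y_2+wY_1$, up to scale. Let $\sigma$ be the semicircle law. To the right of its support, the law of $ts^2+ws$, $s\sim\sigma$, has Cauchy transform at most

$$\int\frac{d\sigma(s)}{t(4-s^2)}=\frac1{2t}.$$

By subordination [16], the same bound holds for the Cauchy transform $G$ of the limiting law of $X_2+wX_1$. To the left of the support, $G<0$. The limiting spectral measure at $u$ has transform $G/(1-tG)$, which is therefore bounded on both sides of the support. So there is no extreme outlier and no atom at either edge. For every fixed $w$, both extreme eigenvectors have overlap tending to zero, while $m\to1$ as $t\to\infty$.

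**Views without signal can be decisive.** Write $\{a,b\}=ab+ba$. Take $X=(W_1,W_2,W_3+\kappa\{W_1,W_2\})$ and $\theta=(t,0,0)$ with $0<t<1$. No single view permits recovery. Condition (H1) holds, and with $z=x_3-\kappa\{x_1,x_2\}$,

$$\phi=1-tx_1+t\kappa\{x_2,z\}+t^2(1+\kappa^2+\kappa^2x_2^2).$$

The matrix $z(Y)=W_3-\kappa t\{uu^T,W_2\}$ has two spikes of limiting strengths $\pm\kappa t$, whose span contains $u$. If $\kappa t>1$, then [2] and Theorem 1(a) give $m\ge1-(\kappa t)^{-2}>0$.

**The OptFuse objective need not be concave.** The conclusion of [1] asks whether its objective is concave for all noise spectra. Take two independent views with spectral law $\frac12(\delta_{-1}+\delta_1)$ and $\theta_1=\theta_2=\frac12$. Both views have outliers. Here $G^{-1}(z)=(1+\sqrt{1+4z^2})/(2z)$, so the objective (16) of [1] at weights $(w,1-w)$ is

$$\tfrac12(1+16w^2)^{-1/2}+\tfrac12(1+16(1-w)^2)^{-1/2}.$$

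It exceeds $\frac12$ at $w=0$ and $w=1$, and equals $5^{-1/2}<\frac12$ at $w=\frac12$. It is therefore not even quasi-concave.

## VI. Conclusion

We showed that polynomial fusion is minimax optimal for every joint limiting law of the noise, and that the polynomial can be learned from the data. For multi-matrix ensembles, the explicit polynomial $\phi$ gives a bound on all estimators. Under (H1) or (H2) it also gives the exact recovery threshold.

Three questions remain open. Under (H1) alone with $r>1$, we have not shown that a single vector attains $m$. When $m_*>0$, the worst case in Theorem 2(b) lets $u$ depend on the noise subject to (A3), and we do not know whether the same value is forced for every law when $u$ is independent. Finally, we have no bound on the number of polynomials that Algorithm 1 needs for a given accuracy.
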